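# THE NUMBER OF FAILURES AND THE LAST FAILURE IN INTERMITTENT ESTIMATION OF FINITARILY MARKOVIAN PROCESSES WITH EXPONENTIAL TAILS

Claude

*Autonomous unpublished manuscript*

Consider the stationary ergodic processes on $d$ letters whose look back time has a tail that is exponentially smaller than $R^k$. An intermittent scheme estimates the conditional distribution of the next letter at stopping times of its choice. It fails at time $t$ if its error is at least $\epsilon t^{-\delta}$. For $0<\delta<1/2$ we show that some scheme of density one has a finite expected number of failures, for all these processes and all $\epsilon>0$, if and only if $R\le d^{-1/(1-2\delta)}$. Apart from the endpoint, this is the range covered by Morvai and Weiss. For $0\le\delta<1/2$ and $s>0$, the corresponding condition for a finite $s$th moment of the time of the last failure is $R\le d^{-1-s/(1-2\delta)}$. When $d\ge4$ and $R\le1/d$, we also find both thresholds for schemes that need only give $n^{\beta-o(1)}$ estimates by time $n$.

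*Keywords:* intermittent estimation, stationary processes, complete convergence, lower bounds

*Classification:* 62G05, 60G25, 60G10, 60F15

## 1. INTRODUCTION

An error bound that holds eventually almost surely leaves two questions open: how many times is it violated, and how late is the last violation? We study these questions for the estimation of $P(X_{t+1}=\cdot\,|X_0^t)$ from the outputs $X_0^t=(X_0,\dots,X_t)$ of an unknown stationary process on $d$ letters.

Bailey [2] and Ryabko [16] showed that no scheme estimating at all times is almost surely consistent for every ergodic process. Morvai and Weiss [12] considered the class FMEXPTAIL($R$). In this class the law of the next letter is determined by the last $\tau$ letters, where $P(\tau>k)$ is exponentially smaller than $R^k$. They constructed stopping times of density one along which the error at time $t$ is eventually below $\epsilon t^{-\delta}$. The parameters in their Corollary 4.2 can be chosen exactly when $0<\delta<1/2$ and
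$$R<d^{-1/(1-2\delta)}.\tag{1}$$

Let $M$ be the number of estimates that violate the bound, and let $T$ be the time of the last one. The proof in [12] bounds the probabilities of violation by a convergent series. It therefore gives $EM<\infty$, which is complete convergence in the sense of Hsu and Robbins [6].

We prove that for this conclusion (1) can be improved only by adding the endpoint. For $0<\delta<1/2$, a scheme of density one with $EM<\infty$ for every process in the class and every $\epsilon>0$ exists if and only if
$$R\le d^{-1/(1-2\delta)}.\tag{2}$$
For $0\le\delta<1/2$ and $s>0$, such a scheme with $ET^s<\infty$ exists if and only if
$$R\le d^{-1-s/(1-2\delta)}.\tag{3}$$
Neither condition changes if density one is relaxed to any fixed positive density.

For example, take $d=2$ and $R=1/4$. Every rate $\delta<1/2$ is attainable almost surely, but only the rates $\delta\le1/4$ are attainable with $EM<\infty$. Moreover, $1/4$ is the largest $R$ for which the last error of each fixed size can be made to occur at a time with finite mean.

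For $d\ge4$ and $R\le1/d$ we also determine what is gained by estimating less often. In that range even arbitrarily sparse stopping times cannot give $T$ all moments throughout the class.

The closest earlier negative results are qualitative. A scheme that eventually estimates at every time on all Markov chains is inconsistent on some process in FMEXPTAIL($R$); see [12, Theorem 6.1], which sharpens [10]. This does not restrict schemes that keep skipping a few times. For general finitarily Markovian processes, [11] attains density $1-\varepsilon$ and rules out density one for estimating the memory length. Error bounds in terms of word counts, without mixing assumptions, appear in [1] and [14], and prediction with finitely many errors is studied abstractly in [18]. For independent samples the variables $M$ and $T$ are classical, cf. Lai [8] and Hjort and Fenstad [4]. We know of no earlier lower bounds on their moments for schemes of density one in the present setting.

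Our scheme of density one is that of [12] with small changes, and the main contribution is the lower bound. It uses Le Cam's two point comparison [9]. Like the examples in [3, 10, 16], it encodes a countable Markov chain chosen to defeat the given scheme. The new ingredient is the way the tail condition is met.

Write $R=d^{-\alpha}$. The process has rare runs, lasting for a time of at least about $n$, in which it imitates a Markov chain of almost maximal entropy. In such a run the law of the next letter is slightly altered after one word out of about $K=n^{1-2\delta}$. Inside the run this word has probability about $1/K$, whereas the tail condition permits only $K^{-\alpha}$. We make up the difference by giving the run itself probability about $K^{1-\alpha}$. Some slow mixing is unavoidable here: Theorem 4.2 shows that for $R\le1/d$ no rapidly mixing process could serve as the example.

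Section 2 contains the definitions. The stopping times are constructed in Section 3, and their failures are bounded in Section 4. Section 5 shows how to hide an altered word in a Markov chain. In Section 6 we assemble the example and deduce the thresholds. The classical results that we use are stated in the Appendix.

## 2. PROCESSES, SCHEMES AND FAILURES

Let $\{X_t\}_{t=-\infty}^{\infty}$ be stationary and ergodic, with values in an alphabet $\mathcal X$ of $d\ge2$ letters. We write $p(w)$ for the probability of a word $w$, and $p(x|w)=p(wx)/p(w)$. The symbols $\log$ and $\ln$ denote binary and natural logarithms, and $y^+=\max\{y,0\}$. The first definition is taken from [12].

**Definition 2.1.** A word $w$ with $p(w)>0$ is a *memory word* if $p(\cdot|zw)=p(\cdot|w)$ for all words $z$ with $p(zw)>0$. The *look back time* $\tau$ is the least $k\ge0$ for which $X_{-k+1}^0$ is a memory word. For $0<R<1$, the process belongs to FMEXPTAIL($R$) if there is $0<\rho<R$ with $P(\tau>k)\le\rho^k$ for all large $k$.

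A word of positive probability that ends with a memory word is again a memory word. Hence $P(\tau>k)$ is the probability that a given block of $k$ outputs is not a memory word. Each class FMEXPTAIL($R$) contains all stationary ergodic Markov chains of finite order. Throughout, $\alpha$ is defined by
$$R=d^{-\alpha}.$$

**Definition 2.2.** A *scheme* is a rule that, for each $t\ge1$ and each value of $X_0^t$, either remains silent or announces a real vector $h(\cdot|X_0^t)$ indexed by $\mathcal X$. The times of the announcements are its stopping times, and $N(n)$ is the number of them in $[1,n]$.

For a given process, the scheme has *density one* if $N(n)/n\to1$ almost surely. It has *growth at least $\beta$*, where $0\le\beta\le1$, if almost surely
$$N(n)\to\infty\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{\log N(n)}{\log n}\ge\beta .$$

Growth at least $0$ just means that infinitely many estimates are given.

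**Definition 2.3.** Fix $0\le\delta<1/2$ and $\epsilon>0$. The scheme *fails* at time $t$ if it stops at $t$ and
$$\max_{x\in\mathcal X}\left|h(x|X_0^t)-P(X_{t+1}=x|X_0^t)\right|\ge\epsilon t^{-\delta}.$$
Let $M$ be the number of failures and $T$ the supremum of their times, with $T=0$ if there are none.

## 3. DENSE AND SPARSE STOPPING TIMES

Fix $0\le\delta<1/2$. For each $0\le\beta\le1$ we define a scheme $S_\beta$, which does not depend on $R$ or $\epsilon$. It consists of stages. The parameters of stage $m$ are
$$n=2^m,\qquad k=\left\lfloor\log_d\left(n^{1-2\delta}/m^5\right)\right\rfloor,\qquad J=\left\lceil m^2n^{2\delta}\right\rceil .$$
Finitely many initial stages are omitted, so that $k\ge1$.

In stage $m$, the *context* of a time $t\in[k-1,n]$ is $X_{t-k+1}^t$. Call $t$ *ripe* if at least $J$ earlier times have the same context. Stage $m$ marks some of the ripe times, as follows.

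- In $S_1$ it marks all ripe times in $(n/2,n]$.
- In $S_\beta$ with $\beta<1$, put
$$U=\left\lceil n^{\min\{\beta,2\delta\}}\right\rceil,\qquad B=\left\lceil m\,n^{(\beta-2\delta)^+}\right\rceil ,$$
so that $n^\beta\le UB\le4mn^\beta$. The blocks $X_i^{i+k-1}$, $0\le i<B$, are the *seeds*. When a seed is observed, the word that it spells receives $U$ tokens for use in this stage. A ripe time is marked if its context holds a token, and one token is then spent.

The scheme stops at $t$ if some stage marks $t$, and it uses the lowest such stage. It announces the empirical distribution of the letters that followed the first $J$ occurrences of the context. All of this is determined by $X_0^t$.

**Theorem 3.1.** *For every stationary ergodic process, $S_1$ has density one, and $S_\beta$ has growth at least $\beta$.*

*Proof.* In stage $m$ at most $Jd^k\le2n/m^3$ times are not ripe. This proves the assertion about $S_1$, in fact for every sequence of outputs.

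Let $\beta<1$ and $\eta>0$, and let $H$ be the entropy rate. Denote by $\zeta_r^{(k)}$ the $r$th positive $i$ with $X_i^{i+k-1}=X_0^{k-1}$. We bound it by Kac's formula, as in [13]. Put
$$\Gamma=\min\{d^k,2^{k(H+\eta)}\},\qquad r=\left\lfloor n/(m^2\Gamma)\right\rfloor .$$
Then $r\ge2J$ for large $m$. At most $\Gamma$ words of length $k$ have probability at least $2^{-k(H+\eta)}$. By Lemma 7.2(a) and Markov's inequality,
$$P\left(\zeta_r^{(k)}>n/2,\ p(X_0^{k-1})\ge2^{-k(H+\eta)}\right)\le2r\Gamma/n\le2/m^2 .$$
The Borel–Cantelli lemma and Lemma 7.2(b) now show that almost surely, for all large $m$,
$$\zeta_1^{(k)}\ge2^{k(H-\eta)}\qquad\text{and}\qquad\zeta_r^{(k)}\le n/2.\tag{4}$$

Choose $m_1$ so that, with probability greater than $1/2$, (4) holds for all $m\ge m_1$. Call $i$ good if the sequence shifted by $i$ has this property. By the ergodic theorem, almost surely at least $B/2$ seeds start at good indices when $m$ is large.

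Suppose that $g_w\ge1$ good seeds spell the word $w$. Their starting points are at least $2^{k(H-\eta)}$ apart. For large $m$ we have $U\le r/2$, $UB\le n$ and $2^k\le n$, and therefore
$$Ug_w\le U+UB\,2^{-k(H-\eta)}\le r/2+n^{1+2\eta}/\Gamma\le n^{3\eta}r/2.\tag{5}$$

Also $B+k\le n/2$ for large $m$. So after the last of these seeds, $w$ is the context of at least $r$ further times up to $n$, and at least $r/2$ of them are ripe. Either all these ripe times are marked, or at least $Ug_w$ tokens of $w$ are spent. By (5), in both cases at least $n^{-3\eta}Ug_w$ times with context $w$ are marked.

Summing over $w$ gives $N(n)\ge n^{\beta-3\eta}/2$ for all large $n=2^m$. Every large stage marks a time that is at least $J$, so $N(n)\to\infty$. Since $N$ is monotone and $\eta$ is arbitrary, the growth is at least $\beta$. □

## 4. BOUNDING THE FAILURES

**Theorem 4.1.** *Let $\alpha>0$, $0\le\delta<1/2$, $0\le\beta\le1$ and $\epsilon>0$. Apply $S_\beta$ to a process in FMEXPTAIL($d^{-\alpha}$).*

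*(a) If $\beta\le(1-2\delta)\alpha$, then $EM<\infty$.*

*(b) If $s\ge0$ and $s+(\beta-2\delta)^+\le(1-2\delta)\alpha$, then $T<\infty$ almost surely and $ET^s<\infty$.*

*Proof.* Consider stage $m$ and put $u_m=P(\tau>k)$. We have $d^k>n^{1-2\delta}/(dm^5)$, and $\rho<R$ in Definition 2.1. Hence there is $\eta>0$ such that, for large $m$,
$$u_m\le n^{-(1-2\delta)\alpha-\eta}.\tag{6}$$

Let $w$ be a memory word. Given all observations up to the end of its $i$th occurrence, the next letter has law $p(\cdot|w)$. Thus the letters following its successive occurrences are independent with this law.

Let $\mathcal E_m$ be the event that, for some memory word $w$ of length $k$, the empirical distribution of the first $J$ of these letters differs from $p(\cdot|w)$ by at least $\epsilon n^{-\delta}$ in some coordinate. By Lemma 7.1,
$$P(\mathcal E_m)\le2dn\,e^{-2\epsilon^2m^2},$$
which decays faster than every power of $n$.

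Let $M_m$ be the number of failures among the estimates given by stage $m$. These occur at times $t\le n$. So outside $\mathcal E_m$, each of them has a context that is not a memory word.

For $S_1$, let $Z_m$ count the times in $[k-1,n]$ whose context is not a memory word. Then $EZ_m\le2nu_m$, and outside $\mathcal E_m$ we have $M_m\le Z_m$. Furthermore, a single failure outside $\mathcal E_m$ forces $Z_m\ge J$, because it occurs at a ripe time. Consequently
$$P(M_m>0)\le P(Z_m\ge J)+P(\mathcal E_m)\le2n^{1-2\delta}u_m+P(\mathcal E_m).\tag{7}$$

For $\beta<1$, the expected number of seeds that are not memory words is $Bu_m$. Outside $\mathcal E_m$, the variable $M_m$ is at most $U$ times the number of such seeds.

In both cases we obtain
$$EM_m\le4mn^\beta u_m+nP(\mathcal E_m),\qquad P(M_m>0)\le2mn^{(\beta-2\delta)^+}u_m+P(\mathcal E_m).$$
By (6), the hypothesis of (a) makes $\sum_mEM_m$ finite, and that of (b) makes $\sum_m2^{ms}P(M_m>0)$ finite. As $M=\sum_mM_m$ and stage $m$ ends at time $2^m$, both conclusions follow. □

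In particular, if $R\le1/d$ then $S_1$ fails only finitely often, for every $\delta<1/2$. Under a mixing assumption the restriction on moments disappears as well. Let $\operatorname{mix}(g)$ be the strong mixing coefficient, that is, the supremum of $|P(C\cap C')-P(C)P(C')|$ over $C\in\sigma(X_{-\infty}^0)$ and $C'\in\sigma(X_g^\infty)$.

**Theorem 4.2.** *Let $0<\delta<1/2$ and $\epsilon>0$. Apply $S_1$ to a process in FMEXPTAIL($1/d$) for which $\operatorname{mix}(g)$ decays faster than every power of $g$. Then all moments of $T$, and hence of $M$, are finite.*

*Proof.* Take $\alpha=1$ and $\eta<2\delta$ in (6), so that $nu_m\le n^{2\delta-\eta}$. Fix an integer $\nu\ge1$ and put $g=\lceil n^{\eta/2}\rceil$. Among the times counted by $Z_m$, consider the sets of $\nu$ times with mutual distances at least $g$. The expected number of such sets is at most
$$(2n)^\nu\left(u_m^\nu+\nu\operatorname{mix}(g-k)\right)=O\left(n^{(2\delta-\eta)\nu}\right).$$
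If $Z_m\ge J$, there are at least $\binom{\lceil J/g\rceil}{\nu}$ of them. For large $m$ this exceeds a positive constant times $n^{(2\delta-\eta/2)\nu}$. Thus $P(Z_m\ge J)=O(n^{-\eta\nu/2})$. Since $\nu$ is arbitrary, the first inequality in (7) gives the result. □

## 5. HIDING A WORD IN A MARKOV CHAIN

From now on the scheme is arbitrary, subject to one of two conditions. Both concern only its behaviour on stationary ergodic Markov chains of finite order.

**(I)** There is $\theta>0$ such that $\limsup_nN(n)/n\ge\theta$ almost surely for every such chain. In this case we set $\beta=1$.

**(II)** We have $d\ge4$, and the scheme has growth at least $\beta$ for every such chain.

Fix $0\le\delta<1/2$ and $\epsilon>0$, with $\epsilon\le1/(4d)$ if $\delta=0$. Fix also $0<\eta\le1/4$ and an integer $\ell\ge2$. In case (I) we require $2/(\ell+1)<\theta$.

Split $\mathcal X$ into nonempty sets $\mathcal X_0$ and $\mathcal X_1$, each with at least two letters if $d\ge4$. In a template, $\mathtt0$ stands for any letter of $\mathcal X_0$, $\mathtt1$ for any letter of $\mathcal X_1$, and $*$ for any letter at all. For $j>\ell$, a *frame of type $j$* is a word fitting the template
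$$\mathtt0^{\,j}\,\mathtt1\,(*^{\ell-1}\mathtt1)^{j+1}.$$
Its length is $b=b_j=(j+1)(\ell+1)$. A proportion $2/(\ell+1)$ of its positions are not stars. Therefore the number $D=D_j$ of frames of type $j$ satisfies
$$D\ge d^{\,b(\ell-1)/(\ell+1)}.\tag{8}$$
In a concatenation of frames, the maximal blocks of at least $\ell$ consecutive letters from $\mathcal X_0$ are exactly the initial blocks of the frames.

Fix $j$. Let $Q$ be the law of a sequence of independent uniform frames of type $j$, the first of which starts at time $0$. Under $Q$ the letters are independent, each uniform on the set allowed by the template. A uniformly random phase turns $Q$ into a stationary ergodic process. This process is Markov of order at most $2b$, since $2b$ consecutive letters reveal the phase. The law $Q$ is absolutely continuous with respect to it, so the almost sure statement in (I) or (II) holds under $Q$.

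Call a time $t$ *open* if the template allows at least two letters at position $t+1$. For $n=2^m$, let $L$ be the least integer with $D^L\ge n^{1-2\delta+\eta}$, and put
$$K=D^L,\qquad\Delta=2d\epsilon n^{-\delta}.$$
We take $n$ so large that $\Delta\le1/2$ and $n\ge Lb$.

The *pattern* at an open time $t\ge Lb-1$ consists of the $L$ frames preceding the frame that contains position $t+1$, followed by the part of that frame up to time $t$. This last part may be empty. There are at most $bDK$ possible patterns. Each pattern $w$ determines the set $A_w$ of letters allowed next. Choose two distinct letters $x_w,y_w\in A_w$.

For $\sigma=\pm1$, define the law $Q_{w,\sigma}$ by one change in the rule for generating letters. Whenever the current pattern is $w$, the letters $x_w$ and $y_w$ receive the probabilities
$$\frac{1+\sigma\Delta}{|A_w|}\qquad\text{and}\qquad\frac{1-\sigma\Delta}{|A_w|}.\tag{9}$$
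This affects at most one position in each frame. Write $E_{w,\sigma}$ for expectation under $Q_{w,\sigma}$.

Let $G_{w,\sigma}$ be the number of stopping times $t\in[n,2n)$ with pattern $w$ at which
$$\left|h(x_w|X_0^t)-\frac{1+\sigma\Delta}{|A_w|}\right|\ge2\epsilon n^{-\delta}.\tag{10}$$

**Lemma 5.1.** *Assume (I) or (II). For every sufficiently large $j$ there are infinitely many $n=2^m$ such that*
$$K\le n^{1-2\delta+2\eta},\qquad2^L\le n^\eta,\tag{11}$$
$$\max_{w,\sigma}E_{w,\sigma}G_{w,\sigma}\ge n^{\beta-4\eta}/K,\tag{12}$$
$$\max_{w,\sigma}Q_{w,\sigma}(G_{w,\sigma}>0)\ge n^{(\beta-2\delta)^+-4\eta}/K.\tag{13}$$

*Proof.* Take $j$ so large that $\ln D\ge\max\{2/\eta,\ 1280d^2\epsilon^2/\eta^3\}$. For large $n$ we have $K\le n^{1-2\delta+2\eta}\le n^{3/2}$ and $L+1\le2\ln n/\ln D$. This gives (11).

*Many open stopping times.* Let $\mathcal A_m$ be the event that $[n,2n)$ contains at least $n^{\beta-\eta}$ open stopping times. In case (I) the open stopping times have upper density at least $\theta-2/(\ell+1)>0$. In case (II) every time is open. So in either case infinitely many $\mathcal A_m$ occur, $Q$-almost surely. By the Borel–Cantelli lemma,
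$$Q(\mathcal A_m)\ge2/m^2\quad\text{for infinitely many }m.\tag{14}$$

*No pattern is frequent.* Put $v=\lceil4n^{2\delta}/\eta\rceil$ and $V=(L+1)v$. Then $V\le10n^{2\delta}\ln n/(\eta\ln D)$. Hence, for large $n$,
$$V\le\min\{n,n^{2\delta+\eta}\},\qquad\Delta^2V\le\frac{\eta^2}{32}\ln n.\tag{15}$$

A given pattern can occur at only one position of each frame. Such an occurrence has probability at most $1/K$ and depends on $L+1$ consecutive frames. Divide the frames into residue classes modulo $L+1$. Within a class the occurrences are independent, so the probability of at least $v$ of them before time $2n$ is at most
$$\binom{2n}{v}K^{-v}\le\left(\frac{2en}{vK}\right)^v\le n^{-\eta v}\le n^{-4}.$$
Sum this over classes and patterns. With $Q$-probability $1-O(1/n)$, every pattern occurs at most $V$ times before time $2n$.

*No alteration is ruled out by the data.* For a pattern $w$, let $\xi_i$ be $1$, $-1$ or $0$ according as its $i$th occurrence is followed by $x_w$, by $y_w$ or by another letter. Under $Q$ the $\xi_i$ are independent with mean zero. By Lemma 7.1, for each $i\le V$,
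$$Q\left(|\xi_1+\dots+\xi_i|>\sqrt{8V\ln n}\right)\le2n^{-4}.$$
There is thus an event $\mathcal B_m$ of probability $1-O(1/n)$ on which every pattern occurs at most $V$ times before $2n$, and all these sums, for all patterns, are at most $\sqrt{8V\ln n}$ in absolute value.

On $\sigma(X_0^{2n})$, the density of $Q_{w,\sigma}$ with respect to $Q$ is $\Lambda_{w,\sigma}=\prod_i(1+\sigma\Delta\xi_i)$. The product runs over the occurrences of $w$ before time $2n$. We have $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$. So (15) shows that on $\mathcal B_m$, simultaneously for all $w$ and $\sigma$,
$$\ln\Lambda_{w,\sigma}\ge-\Delta\sqrt{8V\ln n}-\Delta^2V\ge-\eta\ln n.\tag{16}$$

*Averaging.* The two numbers $(1\pm\Delta)/|A_w|$ differ by at least $4\epsilon n^{-\delta}$. Hence every open stopping time in $[n,2n)$ satisfies (10) for its own pattern and at least one sign. On $\mathcal A_m\cap\mathcal B_m$ it follows that
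$$\sum_{w,\sigma}G_{w,\sigma}\ge n^{\beta-\eta},\qquad\sum_{w,\sigma}I_{\{G_{w,\sigma}>0\}}\ge\max\{1,n^{\beta-\eta}/V\}\ge n^{(\beta-2\delta)^+-2\eta}.$$

For the large $m$ in (14) this event has $Q$-probability at least $m^{-2}$. Changing measure by (16), we get
$$\sum_{w,\sigma}E_{w,\sigma}G_{w,\sigma}\ge\frac{n^{\beta-2\eta}}{m^2},\qquad\sum_{w,\sigma}Q_{w,\sigma}(G_{w,\sigma}>0)\ge\frac{n^{(\beta-2\delta)^+-3\eta}}{m^2}.$$
Each sum has at most $2bDK$ terms, and $2bDm^2\le n^\eta$ for large $m$. This yields (12) and (13). □

## 6. THE LOWER BOUND AND THE EXACT THRESHOLDS

Lemma 5.1 produces a different process for each time scale. We now place infinitely many of them inside one stationary process with the prescribed tail.

**Theorem 6.1.** *Let $\alpha\ge1$, $0\le\delta<1/2$ and $\epsilon>0$, with $\epsilon\le1/(4d)$ if $\delta=0$. Consider any scheme satisfying (I) or (II).*

*(a) If $\beta>(1-2\delta)\alpha$, then $EM=\infty$ for some process in FMEXPTAIL($d^{-\alpha}$).*

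*(b) If $s>0$ and $s+(\beta-2\delta)^+>(1-2\delta)\alpha$, then for some process in FMEXPTAIL($d^{-\alpha}$),*
$$\limsup_{n\to\infty}n^sP(T\ge n)=\infty,$$
*and so $ET^s=\infty$.*

*In both parts the entropy rate of the process can be made arbitrarily small.*

*Proof.* *Parameters.* Put $\phi=\beta$ in part (a) and $\phi=s+(\beta-2\delta)^+$ in part (b). Choose $0<\eta\le1/4$ so that
$$\chi=\phi-5\eta-(1-2\delta+2\eta)(\alpha+2\eta)>0.$$
Let $\alpha'=\alpha+\eta/2$. Take $\ell$ as in Section 5 and so large that $\alpha'(\ell+1)/(\ell-1)<\alpha+\eta$. By (8) there is $j_0>\ell$ such that, for all $j\ge j_0$, Lemma 5.1 applies and
$$\tfrac32\,d^{\alpha'b_j}\le D_j^{\alpha+\eta}.\tag{17}$$

For each $j\ge j_0$ select an $n_j$ provided by the lemma, with associated values $L_j$, $K_j$ and $\Delta_j$. Since $L_j=O(\log n_j)$, we can take it so large that
$$n_j\ge(L_j+2)b_j,\qquad\frac{d^\ell}{n_j}\le\epsilon n_j^{-\delta},\qquad(L_j+2)\,b_j\,d^{2\alpha'b_j}K_j^{-\eta}\le2^{-j}.\tag{18}$$
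Let $(w_j,\sigma_j)$ attain the maximum in (12) for part (a), and in (13) for part (b). Set
$$\pi_j=K_j^{1-\alpha-2\eta},\qquad q_j=\frac1{4n_j}.$$
As $\alpha\ge1$, (18) gives $\pi_jb_j\le2^{-j}$.

*The process.* Fix one word fitting $\mathtt0^\ell\mathtt1$. Call it the *filler*, and regard it as a frame of a type of its own. The process is a concatenation of frames, generated by three rules.

1. After a filler, the next frame has type $j\ge j_0$ with probability $\pi_jq_j$. Otherwise it is a filler.
2. After a frame of type $j$, the next frame is a filler with probability $q_j$. Otherwise it has type $j$.
3. The letters of a frame of type $j$ are drawn one at a time, uniformly from the allowed sets. The exception is that (9) is used, with $w_j,\sigma_j,\Delta_j$, when the preceding $L_j$ frames and the written part of the current frame form $w_j$.

These rules define a countable Markov chain. Its state records the last letter, the type and written part of the current frame, and up to $L_j$ preceding frames of the current run of type $j$. It is irreducible on the states reachable from the start of a filler.

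Between two consecutive fillers the expected number of frames of type $j$ is $\pi_j$. So the mean time between the starts of consecutive fillers is
$$1/c=\ell+1+\sum_j\pi_jb_j<\infty.$$
The chain is therefore positive recurrent. The output $\{X_t\}$ of its stationary version is stationary and ergodic. A frame of type $j$ starts at any given time with probability $c\pi_j$, and $c\le1$.

All frame lengths are multiples of $\ell+1$. Hence the output differs from a periodic repetition of the filler in a proportion at most $2^{1-j_0}$ of the places. By Fano's inequality the entropy rate is as small as we wish when $j_0$ is large.

*The look back time.* Let $F_0$ be the frame containing position $1$, and let $F_1,F_2,\dots$ be the earlier frames, counted backwards. Let $u$ be the part of $F_0$ up to time $0$.

Take a word consisting of the last letter of a frame, one or more complete frames, and a proper prefix of the next frame. Wherever it occurs, it is divided into frames in the same way. Indeed, its first block of letters from $\mathcal X_0$ identifies the start and the type of a frame, and no frame is a prefix of another.

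By the three rules, the law of $X_1$ given $X_{-\infty}^0$ depends only on

- the word $u$ and the type of $F_1$;
- if that type is $j$, whether $F_{L_j}\cdots F_1$ equals the string $f_{L_j}\cdots f_1$ of complete frames in $w_j$.

A word that determines these data is a memory word.

If $F_1$ is a filler, then $F_1u$ with one preceding letter is such a word, so $\tau\le2|F_0|$. Here either $F_0$ is a filler, or it has some type $j$, and the latter has probability at most $\pi_jb_j$.

If $F_1$ has type $j$, let $i\in\{0,\dots,L_j\}$ be maximal with $F_i\cdots F_1=f_i\cdots f_1$. Then $F_{i+1}\cdots F_1u$ with one preceding letter is a memory word. Each of $F_{i+1}$ and $F_0$ is a filler or has type $j$, so
$$\tau\le(i+2)b_j .$$
There are at most $b_j$ possible lengths of $u$. Given its type and the past, a frame of type $j$ takes any prescribed value with probability at most $3/(2D_j)$. Thus the pair $(j,i)$ has probability at most $b_j\pi_j(3/(2D_j))^i$.

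Combining the two cases,
$$Ed^{\alpha'\tau}\le d^{2\alpha'(\ell+1)}+\sum_j\pi_jb_jd^{2\alpha'b_j}\left(1+\sum_{i=0}^{L_j}\left(\frac{3d^{\alpha'b_j}}{2D_j}\right)^i\right).$$
By (17) and $\alpha\ge1$, each term in the large parentheses is at most $K_j^{\alpha-1+\eta}$. By the choice of $\pi_j$ and (18), the $j$th summand is then at most $2^{-j}$. Hence $P(\tau>k)=O(d^{-\alpha'k})$. Since $\alpha'>\alpha$, the process belongs to FMEXPTAIL($d^{-\alpha}$).

*The failures.* Fix $j$ and drop it from the subscripts. Let $x=x_0^{2n}$ be a word of positive $Q$-probability. Suppose that a frame of type $j$ starts at time $0$. The run continues through time $2n$ with probability at least $(1-q)^{2n}\ge1/2$.

Its letters are generated as under $Q_{w,\sigma}$, except possibly at one position in each of its first $L$ frames. There an occurrence of $w$ that begins before time $0$ may multiply a probability by a factor that is at least $1/2$. Using (11), we obtain
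$$P(X_0^{2n}=x)\ge\frac c2\,\pi\,n^{-\eta}\,Q_{w,\sigma}(X_0^{2n}=x).\tag{19}$$

Let $t\in[n,2n)$ be a time counted by $G_{w,\sigma}(x)$. We check that it is a failure for the process $\{X_t\}$. By (18), $x_0^t$ ends with one of the memory words found above. The only remaining uncertainty about the rule for the next letter is whether the current frame is a filler.

This is impossible if more than $\ell$ of its letters have been seen. Otherwise those letters have probability at least $d^{-\ell}/2$ under type $j$. The conditional probability of a filler is then at most
$$\frac{q}{(1-q)d^{-\ell}/2}\le\frac{d^\ell}{n}\le\epsilon n^{-\delta}.$$
So $P(X_{t+1}=x_w|X_0^t=x_0^t)$ is within $\epsilon n^{-\delta}$ of $(1+\sigma\Delta)/|A_w|$. By (10) the error at $t$ is at least $\epsilon n^{-\delta}\ge\epsilon t^{-\delta}$, as required.

In part (a), (19), (12) and (11) now give
$$EM\ge\frac c2\,K_j^{-\alpha-2\eta}\,n_j^{\beta-5\eta}\ge\frac c2\,n_j^{\chi}.$$
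In part (b), with (13) in place of (12), they give
$$n_j^sP(T\ge n_j)\ge\frac c2\,K_j^{-\alpha-2\eta}\,n_j^{s+(\beta-2\delta)^+-5\eta}\ge\frac c2\,n_j^{\chi}.$$
Since $\chi>0$ and $n_j\to\infty$, both assertions follow. □

Say that a property is *attainable* if a single scheme has it for every process in FMEXPTAIL($R$) and every $\epsilon>0$.

**Corollary 6.2.** *Let $d\ge2$ and $0<R<1$.*

*(a) For $0<\delta<1/2$, density one together with $EM<\infty$ is attainable if and only if (2) holds.*

*(b) For $0\le\delta<1/2$ and $s>0$, density one together with $ET^s<\infty$ is attainable if and only if (3) holds.*

*Both statements remain true if density one is replaced by almost sure upper density at least $\theta$, for any fixed $0<\theta\le1$.*

*Proof.* Conditions (2) and (3) are the hypotheses of Theorem 4.1 with $\beta=1$. So Theorems 3.1 and 4.1 give sufficiency. A scheme with the required density on the class satisfies (I), so Theorem 6.1 gives necessity when $R\le1/d$. If $R>1/d$, apply that theorem with $\alpha=1$ and use FMEXPTAIL($1/d$) $\subseteq$ FMEXPTAIL($R$). □

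The same three theorems, with (II) in place of (I), settle the sparse case.

**Corollary 6.3.** *Let $d\ge4$, $R=d^{-\alpha}$ with $\alpha\ge1$, $0\le\delta<1/2$, $0\le\beta\le1$ and $s>0$.*

*(a) Growth at least $\beta$ together with $EM<\infty$ is attainable if and only if*
$$\beta\le(1-2\delta)\alpha.$$

*(b) Growth at least $\beta$ together with $ET^s<\infty$ is attainable if and only if*
$$s\le(1-2\delta)\alpha-(\beta-2\delta)^+ .$$

In this range, then, giving fewer than about $n^{2\delta}$ estimates by time $n$ brings no further moments of $T$.

The assumption $d\ge4$ was used only to make every time open. On two or three letters our frames contain forced letters, and a sparse scheme might confine its estimates to those. We do not know whether the conditions of Corollary 6.3 are necessary for these alphabets, or for $R>1/d$.

## 7. APPENDIX

**Lemma 7.1.** (Hoeffding [5]) *If $S$ is a sum of $i$ independent random variables, each with values in an interval of length $l$, then for $y>0$,*
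$$P(|S-ES|\ge y)\le2\exp\left(-2y^2/(il^2)\right).$$

Part (a) of the next lemma is Kac's formula [7], combined with the stationarity of successive return times. Part (b) consists of the Shannon–McMillan–Breiman theorem and the recurrence theorem of Ornstein and Weiss [15]; see also Shields [17, Section II.5].

**Lemma 7.2.** *Let $\{X_t\}$ be stationary and ergodic on a finite alphabet, with entropy rate $H$. Let $\zeta_r^{(k)}$ be the $r$th positive $i$ with $X_i^{i+k-1}=X_0^{k-1}$.*

*(a) If $w$ has length $k$ and $p(w)>0$, then $E(\zeta_r^{(k)}\,|\,X_0^{k-1}=w)=r/p(w)$.*

*(b) Almost surely, $-\frac1k\log p(X_0^{k-1})\to H$ and $\frac1k\log\zeta_1^{(k)}\to H$.*
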